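\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\star}}
\newcommand{\xc}{x^{\circ}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{How Much Can a Departing Node Bequeath? Optimal Legacies and Spherical Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Legacies and Spherical Codes}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A node that leaves a decentralized network can hand a neighbor a summary of its loss. Kuruzov and Murzina proposed a quadratic summary built from one gradient. We ask how the bias of the survivors' solution falls when the node may append arbitrary bits, and we determine this trade-off for smooth strongly convex losses on $\R^d$, for any number of departures and any condition numbers. Up to a factor $e^{o(d)}$, the number of bits needed for a given bias is the maximal size of a spherical code whose angle is an explicit function of the bias. In particular, at equal anchor accuracies the quadratic summary is optimal, including the constant, among all messages of subexponential length. In a large network, halving its squared bias costs as many bits as the kissing number. We also prove a conjectured lower bound for memories of the whole gradient-tracking trajectory, and we identify the metric entropy of gradients of smooth functions with the size of spherical codes.
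\end{abstract}

\section*{Introduction}

Suppose that $n$ nodes of a network solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x)=\sum_{i=1}^n f_i(x),
\end{equation}
where node $i$ alone knows $f_i$, and that $k$ of them leave before the minimizer $\xs$ is found. Gradient tracking (GT) \cite{nedic,quli}, restarted on the survivors, converges to the minimizer of the wrong sum. Kuruzov and Murzina \cite{km} reduce this bias with a \emph{legacy}. The departing node sends an anchor point and its gradient there, and a neighbor, the \emph{heir}, adopts a quadratic with this gradient and with curvature $(\mu+L)/2$. Here $\mu$ and $L$ are the strong convexity and smoothness constants, and $\kappa=L/\mu$.

\textbf{The length of the farewell message.}
A departing node knows its whole loss, and one gradient is very little of it. In \cite{km} the quadratic legacy is shown to be optimal up to a factor $O(\kappa)$ among memories of one gradient. Hessian sketches are suggested there as the way to do better, and a lower bound for memories of the entire trajectory is conjectured. We let the node attach to its legacy a string of $B$ bits, which we call a \emph{codicil}. It may encode a Hessian, further gradients, a data sample, or anything else. What is the smallest bias attainable with $B$ bits?

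The closest lower bound is due to Arjevani and Shamir \cite{as}. For quadratic losses, they show that one round of at most $d^2/128$ bits cannot beat a trivial solution by more than a constant factor. Quadratics cannot give a much larger threshold, because about $d^2$ numbers describe them. Interactive protocols are studied in \cite{tl,ak}, and one-shot protocols with statistically identical nodes in \cite{ssg}. These works concern orders of magnitude in other models, and they do not give the trade-off above.

The question is also related to metric entropy. Classical estimates for smoothness classes \cite{kt} have the form $C_d\,\delta^{-d}$ for Lipschitz maps at accuracy $\delta$. They leave open a factor exponential in $d$, which is the quantity of interest here. Vector-valued classes are treated in \cite{pm}, and high-dimensional $L^2$ entropy in \cite{bk}. For real-valued classes, uniform covers at the optimal scale were obtained by Aiyer et al.\ \cite{aiyer}, building on \cite{long,ahhm}. Applying scalar covers direction by direction controls the diameter of the set of possible gradients. The bias depends on its circumradius, and in high dimension this can exceed half the diameter by a factor close to $\sqrt2$.

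\textbf{Our approach: packings and containers.}
Let $A(d,c)$ be the largest number of unit vectors in $\R^d$ with pairwise inner products at most $c$. Such a set is a \emph{spherical code}, and $A(d,\frac12)$ is the kissing number. The survivors' losses can move $\xs$ in any direction from the anchor. Near each point of a spherical code around the anchor, the departing loss can be bent independently in one of many orthogonal directions. A message much shorter than the code says almost nothing about the bend that matters. This is the hidden-index argument of one-way communication complexity \cite{knr,as}, applied to functions built by Wells's interpolation theorem \cite{wells}.

The main work is to show that there is no other obstruction. We adapt the graph container algorithm of Kleitman and Winston \cite{kw} to the space of first-order snapshots. The node sends a list of quantized snapshots, from which the heir computes a set containing all snapshots of the loss near the anchor. Arguments in the style of Kirszbraun \cite{kirszbraun} and Minty \cite{minty} turn this set into a new legacy. Table~\ref{tab:compare} shows the outcome for one departure.

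\begin{table}
\caption{Optimal worst-case bias after one departure with anchor error at most $\eps$. All losses have constants $\mu,L$, and $\rho=\frac{\kappa-1}{2n+\kappa-1}$.}\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Message & Bias & Source\\
\hline
one gradient & between $\frac{(\kappa-1)\eps}{2(n+\kappa-1)}$ and $\frac{(\kappa-1)\eps}{2n}$ & \cite{km}\\
one gradient, or the GT history & exactly $\rho\eps$ & Prop.~\ref{prop:zero}, Thm.~\ref{thm:history}\\
one gradient and $e^{o(d)}$ bits & $(1-o(1))\rho\eps$ & Cor.~\ref{cor:short}\\
one gradient and $A(d,c)e^{o(d)}$ bits & $\rho\eps\sqrt{\frac{1-c}{1-c\rho^2}}$ (needs this length) & Thm.~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\textbf{Our Contribution.}
Theorem~\ref{thm:main} determines the shortest codicil for every target bias, up to a factor $e^{O(\sqrt d\log d)}$. It allows any number of departures and different constants and anchor errors at different nodes. The optimal legacy is a strongly monotone vector field. A legacy that is a function in the original curvature class loses at most a factor $2/\sqrt3$ in bias, and this factor tends to $1$ at high accuracy (Theorem~\ref{thm:upper}).

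Corollary~\ref{cor:short} closes the gap of \cite{km} and shows that no Hessian sketch improves the worst case. Theorem~\ref{thm:history} proves the conjecture of \cite{km} for the trajectory of GT, with the exact constant. Corollary~\ref{cor:entropy} gives the metric entropy of gradients of smooth functions.

\section{Problem Statement and Assumptions}\label{sec:setup}

Norms are Euclidean, $\Ball$ is the closed unit ball, $[K]=\{1,\dots,K\}$, and $\Var X=\E\norm{X-\E X}^2$. The letter $C$ denotes absolute constants. Nodes $1,\dots,k$ leave, where $1\le k<n$, and the others stay connected.

\begin{assumption}[Curvature]\label{as:fun}
Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, with $0<\mu_i<L_i$.
\end{assumption}

\begin{assumption}[Certified anchors]\label{as:anchor}
Each node $i\le k$ leaves with an anchor $y_i$ satisfying $\norm{y_i-\xs}\le\eps_i$, where $\eps_i>0$. The numbers $\mu_i,L_i,\eps_i$ are public.
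\end{assumption}

\begin{assumption}[Farewell message]\label{as:msg}
Node $i\le k$ sends the exact snapshot $(y_i,\nabla f_i(y_i))$ and a codicil of $B_i$ bits. The codicil is an arbitrary function of $f_i$, $y_i$ and a shared random seed. An heir that leaves later forwards what it has received. The survivors output a point $\hat x$, which is an arbitrary function of their own losses, the messages and the seed.
\end{assumption}

The \emph{bias} of such a scheme is the supremum of $\E\norm{\hat x-\xs}$ over all losses and anchors satisfying Assumptions~\ref{as:fun} and~\ref{as:anchor}. Here the anchor is all that a departing node knows about the others. Theorem~\ref{thm:history} treats nodes that also remember the run of GT.

Put $\eps_{\min}=\min_{i\le k}\eps_i$ and
\[
\eta_i=\frac{L_i+\mu_i}2,\qquad \omega_i=\frac{L_i-\mu_i}2,\qquad
M=\sum_{i\le k}\eta_i+\sum_{j>k}\mu_j,\qquad \rho_i=\frac{\omega_i}{M}.
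\]
Then $\rho:=\sum_{i\le k}\rho_i<1$. If all nodes have constants $\mu,L$, then $\rho=\frac{k(\kappa-1)}{2n+k(\kappa-1)}$. The quadratic legacy of \cite{km} is
\[
q_i(x)=f_i(y_i)+\inner{\nabla f_i(y_i)}{x-y_i}+\tfrac{\eta_i}2\norm{x-y_i}^2,
\]
and the surrogate $\Fh=\sum_{i\le k}q_i+\sum_{j>k}f_j$ is $M$-strongly convex. The constant term of $q_i$ plays no role in the minimization.

Let $\F$ be the class of functions $\varphi:\R^d\to\R$ with $1$-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. By the centering lemma of \cite{km}, Assumption~\ref{as:fun} for node $i$ is equivalent to
\begin{equation}\label{eq:residual}
f_i(x)=q_i(x)+\omega_i\eps_i^2\,\varphi_i\Big(\frac{x-y_i}{\eps_i}\Big)\quad\text{with }\varphi_i\in\F .
\end{equation}
We call $\varphi_i$ the \emph{residual}. We use the following interpolation theorem \cite{wells,legruyer}. Values $\phi$ and gradients $u$, prescribed at the points $x$ of a closed subset of $\R^d$, are those of a function with $1$-Lipschitz gradient if and only if every two prescribed triples satisfy
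\begin{equation}\label{eq:wells}
\big|\phi-\phi'-\tfrac12\inner{u+u'}{x-x'}\big|\le\tfrac14\big(\norm{x-x'}^2-\norm{u-u'}^2\big).
\end{equation}

\section{The General Algorithm}\label{sec:algo}

The codicil describes the residual $\varphi\in\F$ on $\Ball$. It has two parameters, a cosine $c\in[0,1)$ and a tolerance $\gamma\in(0,1)$. It does not depend on $n$, on $k$, or on the other nodes.

\subsection{Jets and containers}

A \emph{jet} is a point $z=(x,u,w)$ of $Z=\Ball\times\Ball\times[-1,1]$. Define
\begin{gather*}
p(z)=x-u,\qquad v(z)=x+u,\\
a(z)=\tfrac12(\norm x^2-\norm u^2)+w,\qquad b(z)=\tfrac12(\norm x^2-\norm u^2)-w,\\
D(z,z')=a(z)+b(z')-\inner{p(z)}{v(z')}.
\end{gather*}
The jets of $\varphi$ form the set
\[
\Gamma(\varphi)=\big\{\big(x,\ \nabla\varphi(x),\ 2\varphi(x)-\inner{\nabla\varphi(x)}{x}\big):x\in\Ball\big\}.
\]
For two of these jets, expansion gives
\[
D(z,z')=\tfrac12\big(\norm{x-x'}^2-\norm{u-u'}^2\big)+2\big(\varphi(x)-\varphi(x')\big)-\inner{u+u'}{x-x'},
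\]
which is nonnegative by \eqref{eq:wells}. Comparison with the zero jet gives $|w|\le\frac12(\norm x^2-\norm u^2)$, so $\Gamma(\varphi)\subset Z$.

Let $\tau=\gamma/56$ and $K=\lceil4/\gamma\rceil$. Partition $Z$ into $Q\le(5/\tau)^{2d+1}$ \emph{cells}, in each of which $x$, $u$ and $w$ range over sets of diameter at most $\tau$. Fix an order of the cells. Two cells \emph{clash} if there is no $z$ in the first and $z'$ in the second with $D(z,z')\ge0$ and $D(z',z)\ge0$.

A \emph{configuration} is a sequence $(z_1,\dots,z_K,z_1',\dots,z_K')$ of jets. Let $\bar a,\bar p$ be the averages of $a,p$ over its first half, let $\bar b,\bar v$ be the averages of $b,v$ over its second half, and put $m=(\bar p+\bar v)/2$. The configuration is \emph{bad} if
\begin{equation}\label{eq:bad}
\bar a+\bar b-\inner{\bar p}{\bar v}<-(1-c)\norm m^2-\gamma/2 .
\end{equation}
A \emph{bad word} is the sequence of the $2K$ cells of a bad configuration. Algorithm~\ref{alg:codicil} discards cells until no bad word remains.

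\begin{algorithm}
\caption{Writing and reading a codicil}\label{alg:codicil}
\begin{algorithmic}[1]
\STATE \textit{Departing node.} Declare all cells live and start an empty list. A word is live if all its cells are live.
\WHILE{there is a live bad word}
\STATE Let $X$ be the first live cell that maximizes the number of live bad words containing a cell that clashes with $X$.
\IF{$X$ meets $\Gamma(\varphi)$}
\STATE Append $X$ to the list and discard all cells that clash with $X$.
\ELSE
\STATE Discard $X$.
\ENDIF
\ENDWHILE
\STATE Send the list.
\STATE \textit{Heir.} Repeat the loop, with the test replaced by ``$X$ is in the list''. The \emph{container} $W$ is the union of the cells that remain live.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Container; proof in App.~\ref{app:container}]\label{lem:container}
Algorithm~\ref{alg:codicil} sends at most $Cd^2\gamma^{-3}A(d,c)$ bits, and $\Gamma(\varphi)\subset W$. Any two finitely supported random jets $z,z'$ in $W$ satisfy
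\begin{equation}\label{eq:container}
\E a(z)+\E b(z')\ge\inner{\bar p}{\bar v}-\tfrac{1-c}4\norm{\bar p+\bar v}^2-\gamma,
\end{equation}
where $\bar p=\E p(z)$ and $\bar v=\E v(z')$.
\end{lemma}

\subsection{Field legacies and function legacies}

\begin{lemma}[Decoding; proof in App.~\ref{app:decode}]\label{lem:decode}
Let a nonempty set $W\subset Z$ satisfy \eqref{eq:container}. There are a $1$-Lipschitz map $h:\R^d\to\R^d$ and a function $\psi$ with $1$-Lipschitz gradient such that, for all $(x,u,w)\in W$ and all $x'\in\R^d$,
\begin{align}
\norm{u-h(x')}^2&\le c\norm{x-x'}^2+(1-c)\norm x^2+\gamma,\label{eq:h}\\
\norm{u-\nabla\psi(x')}^2&\le c\norm{x-x'}^2+(1-c)\norm x^2+\gamma\notag\\
&\qquad+\tfrac{1-c}4\norm{x-x'+u-\nabla\psi(x')}^2.\label{eq:psi}
\end{align}
\end{lemma}

The heir of node $i$ computes $h_i$ or $\psi_i$ from the container and adopts one of
\[
T_i(x)=\nabla q_i(x)+\omega_i\eps_i\,h_i\Big(\frac{x-y_i}{\eps_i}\Big),\qquad
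\tilde q_i(x)=q_i(x)+\omega_i\eps_i^2\,\psi_i\Big(\frac{x-y_i}{\eps_i}\Big).
\]
The \emph{field legacy} $T_i$ is $\mu_i$-strongly monotone and $L_i$-Lipschitz. With field legacies, the survivors find the unique zero of $\sum_{i\le k}T_i+\sum_{j>k}\nabla f_j$, a problem for which linearly convergent decentralized methods exist \cite{kovalev}. The \emph{function legacy} $\tilde q_i$ is $\mu_i$-strongly convex and $L_i$-smooth. With function legacies, they minimize $\sum_{i\le k}\tilde q_i+\sum_{j>k}f_j$ by ordinary GT.

\section{General Analysis and Main Theoretical Results}\label{sec:main}

For $\mathbf c=(c_1,\dots,c_k)\in[0,1)^k$ and $\gamma\ge0$, let $R_\gamma(\mathbf c)$ be the positive root of
\begin{equation}\label{eq:root}
R=\sum_{i\le k}\rho_i\sqrt{(1-c_i+\gamma)\eps_i^2+c_iR^2}.
\end{equation}
Divided by $R$, the right side decreases strictly from $\infty$ to a limit below $1$. So the root is unique, and a positive $R$ is at most the right side exactly when $R\le R_\gamma(\mathbf c)$.

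\begin{proposition}[No codicil]\label{prop:zero}
With $B_i=0$ one can achieve the bias
\[
\beta_0:=\min\Big\{\sum_{i\le k}\rho_i\eps_i,\ \eps_{\min}\Big\}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:residual}, $\norm{\nabla\Fh(\xs)}\le\sum_i\omega_i\eps_i$. Hence the minimizer of $\Fh$ is within $\sum_i\rho_i\eps_i$ of $\xs$. Output this minimizer or the best anchor, whichever has the smaller bound. \qed
\end{proof}

The next two theorems bound the bias from both sides by the root of the same equation.

\begin{theorem}[Upper bound; proof in App.~\ref{app:upper}]\label{thm:upper}
Let node $i$ run Algorithm~\ref{alg:codicil} with parameters $c_i$ and $\gamma$, so that $B_i\le Cd^2\gamma^{-3}A(d,c_i)$.
\begin{itemize}
\item[(i)] With field legacies, $\norm{\hat x-\xs}\le R_\gamma(\mathbf c)$.
\item[(ii)] If $R_\gamma(\mathbf c)\le\eps_{\min}$, then with function legacies
\[
\norm{\hat x-\xs}\le\frac{2}{\sqrt{3+\min_ic_i}}\,R_\gamma(\mathbf c).
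\]
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound; proof in App.~\ref{app:lower}]\label{thm:lower}
For every integer $2\le K<d$ and every $\mathbf c\in[0,1)^k$, every scheme has bias at least
\[
\min\{R_0(\mathbf c),\eps_{\min}\}\cdot\Bigg(1-\frac1K-\sqrt{\sum_{i\le k}\frac{B_i}{A(d-K,c_i)}}\Bigg).
\]
\end{theorem}

\begin{remark}[Cooperation]
Suppose that all $\eps_i$ are equal and that the departing nodes pool their losses and write one codicil. Theorem~\ref{thm:lower} then applies to a single node with constants $\sum_{i\le k}\mu_i$ and $\sum_{i\le k}L_i$, which has the same $\rho$. Its loss splits into $k$ admissible losses with a common anchor and a common residual. So cooperation does not change the trade-off in this case.
\end{remark}

\subsection{Case I: Messages of Subexponential Length}

\begin{corollary}[Proof in App.~\ref{app:short}]\label{cor:short}
Let $d\ge3$ and $B\ge1$. Every scheme with all $B_i\le B$ has bias at least
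\[
\beta_0\Big(1-4\sqrt{\ln(kdB)/d}\Big).
\]
\end{corollary}

For equal anchor errors $\beta_0=\rho\eps$, which the quadratic legacy attains. A full Hessian, or any polynomial number of derivatives of fixed order, stored to polynomial precision, improves its worst-case bias by at most a fraction $O(\sqrt{\ln(kd)/d})$.

In an actual run, a node also learns about the others through gossip. Consider GT from a common starting point, with doubly stochastic weights $\pi_{jl}$ on any graph, trackers $g_j^0=\nabla f_j(x_j^0)$, and
\[
x_j^{t+1}=\sum_l\pi_{jl}(x_l^t-\alpha g_l^t),\qquad
g_j^{t+1}=\sum_l\pi_{jl}g_l^t+\nabla f_j(x_j^{t+1})-\nabla f_j(x_j^t).
\]
The \emph{history} up to round $T$ consists of the iterates and trackers of all nodes, together with the values and gradients of the losses at these iterates.

\begin{theorem}[Memory of the trajectory; proof in App.~\ref{app:history}]\label{thm:history}
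Let all nodes have constants $\mu,L$, let $0<\alpha<2/(\mu+L)$, and let nodes $1,\dots,k$ leave after round $T\ge0$. Fix $\eps>0$ and consider runs with $\norm{x_i^T-\xs}=\eps$ for all $i$.
\begin{itemize}
\item[(a)] If $d\ge2$, every estimate computed from the history and the survivors' losses has worst-case expected error at least $\rho\eps$.
\item[(b)] Let $d\ge3$, and give the estimate in addition $B\ge1$ bits computed from the history and all departing losses. Its worst-case expected error is at least
\[
\Big(1-\frac kn\Big)\frac{\kappa-1}{\kappa+1}\,\rho\eps\,\Big(1-4\sqrt{\ln(dB)/d}\Big).
\]
\end{itemize}
\end{theorem}

For $k=1$, a floor of order $\frac{(\kappa-1)\eps}{n\kappa}$ is conjectured in \cite{km}. Part (a) gives the larger value $\frac{(\kappa-1)\eps}{2n+\kappa-1}$, and Proposition~\ref{prop:zero} matches it. Part (b) also covers finite records of any private computation, such as the local descent used in \cite{km}. Its extra factor is close to $1$ when $\kappa$ and $n/k$ are large.

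\subsection{Case II: Messages of Exponential Length}

Fix a target $0<\beta<\beta_0$. There is a unique $c(\beta)\in(0,1)$ with
\begin{equation}\label{eq:cbeta}
\beta=\sum_{i\le k}\rho_i\sqrt{(1-c(\beta))\eps_i^2+c(\beta)\beta^2}.
\end{equation}
Indeed, as $c$ goes from $0$ to $1$, the right side decreases strictly from $\sum_i\rho_i\eps_i>\beta$ to $\rho\beta<\beta$. Let $B_d(\beta)$ be the least $B$ for which some scheme with all $B_i\le B$ has bias at most $\beta$.

\begin{theorem}[Optimal length; proof in App.~\ref{app:main}]\label{thm:main}
Fix $n$, $k$, the numbers $\mu_i,L_i,\eps_i$, and $0<\beta<\beta_0$. As $d\to\infty$,
\[
e^{-O(\sqrt d\log d)}\,A\big(d,c(\beta)\big)\ \le\ B_d(\beta)\ \le\ O(d^8)\,A\big(d,c(\beta)\big).
\]
The upper bound is attained by a deterministic scheme, and the lower bound holds for randomized schemes.
\end{theorem}

For equal anchor errors, \eqref{eq:cbeta} reads
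\[
c(\beta)=\frac{\rho^2\eps^2-\beta^2}{\rho^2(\eps^2-\beta^2)} .
\]
The kissing number corresponds to $\beta=\rho\eps/\sqrt{2-\rho^2}$. Every $c\in(0,1)$ occurs for some $\beta$. So finding the exponential growth rate of the shortest codicil is equivalent to finding that of spherical codes.

\begin{corollary}[Metric entropy; proof in App.~\ref{app:main}]\label{cor:entropy}
Fix $\delta\in(0,1)$. Let $\mathcal N_d(\delta)$ be the least number of maps $\Ball\to\R^d$ such that every $\nabla\varphi$ with $\varphi\in\F$ is within $\delta$ of one of them, uniformly on $\Ball$. Then
\[
\ln\ln\mathcal N_d(\delta)=\ln A(d,1-\delta^2)+O(\sqrt d\log d).
\]
\end{corollary}

\section{Numerical Illustration}

Theorem~\ref{thm:main} converts bounds on spherical codes into bounds on messages. Table~\ref{tab:rates} uses Shannon's lower bound \cite{shannon} and the linear programming upper bound. The latter was improved beyond Kabatiansky and Levenshtein \cite{kl} in \cite{openai}, and its exact rate was computed by Salmon \cite{salmon}, from whom we take the values. We ran no experiments.

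\begin{table}
\caption{Bounds on $\frac1d\ln B_d(\beta)$ as $d\to\infty$, rounded outward. The second row is for equal anchor errors in the limit $\rho\to0$.}\label{tab:rates}
\centering
\begin{tabular}{|l|l|l|l|l|l|}
\hline
$c(\beta)$ & $0.10$ & $0.25$ & $0.50$ & $0.75$ & $0.90$\\
\hline
$\beta/(\rho\eps)$ & $0.949$ & $0.866$ & $0.707$ & $0.500$ & $0.316$\\
lower bound & $0.0050$ & $0.0322$ & $0.1438$ & $0.4133$ & $0.8303$\\
upper bound & $0.0176$ & $0.0838$ & $0.2750$ & $0.6208$ & $1.0790$\\
table on a net & $0.0527$ & $0.1438$ & $0.3466$ & $0.6931$ & $1.1513$\\
\hline
\end{tabular}
\end{table}

The last row refers to the obvious codicil, a table of $\nabla\varphi$ on a $\sqrt{1-c}$-net of $\Ball$. It guarantees essentially the same gradient error as \eqref{eq:h} at $x'=x$. By volume it has at least $(1-c)^{-d/2}$ entries, so in every column it is exponentially longer than the output of Algorithm~\ref{alg:codicil}.

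\section{Conclusion}

One gradient and the midpoint curvature give, in the worst case, all that a message of subexponential length can give. Beyond that, the price of each reduction in bias is the size of a spherical code.

These statements concern worst-case losses and message length. Our encoder and decoder are not computationally efficient, and for structured losses, such as quadratics, a Hessian does help. We have not determined whether a function legacy can attain the optimum exactly, without the factor in Theorem~\ref{thm:upper}(ii). We have also not determined the exact trade-off when the codicil may depend on the history of GT, where Theorem~\ref{thm:history}(b) gives only a lower bound.

\appendix

\section{Missing Proofs for Section~\ref{sec:algo} (The General Algorithm)}

\subsection{Proof of Lemma~\ref{lem:container}}\label{app:container}

\emph{Step 1: cells that do not clash.}
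When $z$ and $z'$ move inside their cells, $a(z)$ and $b(z')$ change by at most $3\tau$ each, and $\inner{p(z)}{v(z')}$ changes by at most $8\tau$. So if two cells do not clash, then $D\ge-14\tau=-\gamma/4$ for all pairs of jets from these cells, in both orders.

\emph{Step 2: bad words give a spherical code.}
Say that two words clash if a cell of one clashes with a cell of the other. Fix a bad configuration for each bad word. Consider two bad words, possibly equal, that do not clash, and mark the averages of their configurations by the subscripts $1$ and $2$. Average Step 1 over the first half of one configuration and the second half of the other, in both ways:
\begin{align*}
-\gamma/2&\le\big(\bar a_1+\bar b_2-\inner{\bar p_1}{\bar v_2}\big)+\big(\bar a_2+\bar b_1-\inner{\bar p_2}{\bar v_1}\big)\\
&=\sum_{j=1,2}\big(\bar a_j+\bar b_j-\inner{\bar p_j}{\bar v_j}\big)+\inner{\bar p_1-\bar p_2}{\bar v_1-\bar v_2}\\
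&<-(1-c)\big(\norm{m_1}^2+\norm{m_2}^2\big)-\gamma+\norm{m_1-m_2}^2 .
\end{align*}
The last line uses \eqref{eq:bad} and $\inner{p}{v}\le\frac14\norm{p+v}^2$. This is impossible when $m_1=m_2$, so every bad word clashes with itself. Rearranging gives
\[
2\inner{m_1}{m_2}<2c\norm{m_1}\norm{m_2}+\big(\norm{m_1}-\norm{m_2}\big)^2-\gamma/2 .
\]
If the two norms differ by at most $\sqrt{\gamma/2}$, then both vectors are nonzero and their directions have inner product less than $c$. All the norms lie in $[0,2]$, which is covered by at most $4/\sqrt\gamma$ intervals of length $\sqrt{\gamma/2}$. Therefore a family of distinct bad words, no two of which clash, has at most
\[
\Lambda:=4\gamma^{-1/2}A(d,c)
\]
members.

\emph{Step 3: the length of the list.}
At any iteration, take a maximal family of distinct live bad words no two of which clash. Every live bad word clashes with a member of the family, by maximality or because it clashes with itself. The family uses at most $2K\Lambda$ cells. One of them therefore clashes with a cell in at least a fraction $1/(2K\Lambda)$ of the live bad words, and the same holds for the chosen cell $X$.

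Each iteration thus discards a live cell, and the loop terminates. Each iteration that extends the list removes at least a fraction $1/(2K\Lambda)$ of the live bad words. There are at most $Q^{2K}$ words, so the list has at most $1+4K^2\Lambda\ln Q$ entries. Each entry takes $O(\log Q)$ bits, and $\log Q=O(d\log(2/\gamma))$. The total is
\[
O\big(d^2\gamma^{-5/2}\log^2(2/\gamma)\big)\,A(d,c)\le Cd^2\gamma^{-3}A(d,c).
\]

\emph{Step 4: the container.}
A tested cell is in the list exactly when it meets $\Gamma(\varphi)$, so the heir reproduces the run. Two cells that meet $\Gamma(\varphi)$ do not clash. Hence no such cell is discarded, and $\Gamma(\varphi)\subset W$.

At termination no configuration in $W$ is bad. Form a configuration from $K$ copies of $z$ and $K$ copies of $z'$, all independent, and take expectations in the negation of \eqref{eq:bad}. By independence, the left side has expectation $\E a(z)+\E b(z')-\inner{\E p(z)}{\E v(z')}$. Also
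\[
\E\norm m^2=\norm{\E m}^2+\frac{\Var p(z)+\Var v(z')}{4K}\le\norm{\E m}^2+\frac2K\le\norm{\E m}^2+\frac\gamma2 .
\]
This gives \eqref{eq:container}. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

\textbf{The map $h$.}
Call a set of triples $(x,u,s)$ with $s\ge0$ \emph{admissible} if every finitely supported distribution on it satisfies
\begin{equation}\label{eq:adm}
\Var u\le c\Var x+\E s .
\end{equation}
Apply \eqref{eq:container} with $z$ and $z'$ of the same law. Since $a+b=\norm x^2-\norm u^2$, it becomes
\[
\E\norm x^2-\E\norm u^2\ge c\norm{\E x}^2-\norm{\E u}^2-\gamma.
\]
So the triples $(x,u,(1-c)\norm x^2+\gamma)$ with $(x,u,w)\in W$ form an admissible set.

We extend an admissible set to a new point $x'$, as in the proof of Kirszbraun's theorem. For a finite subset, let $u'$ range over the convex hull of its vectors $u$, and let $\pi$ range over distributions on the subset. The minimax theorem and \eqref{eq:adm} give
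\begin{multline*}
\min_{u'}\max_\pi\E_\pi\big[\norm{u-u'}^2-c\norm{x-x'}^2-s\big]\\
=\max_\pi\big[\Var_\pi u-c\,\E_\pi\norm{x-x'}^2-\E_\pi s\big]\le0 .
\end{multline*}
By the finite intersection property of closed balls, some $u'$ satisfies
\begin{equation}\label{eq:ext}
\norm{u-u'}^2\le c\norm{x-x'}^2+s\quad\text{for all triples of the set.}
\end{equation}

Adding $(x',u',0)$ preserves admissibility. Indeed, give weight $t$ to a distribution $\pi$ on the old triples and weight $1-t$ to the new triple. For this mixture, $\Var u-c\Var x$ equals
\[
t^2\big(\Var_\pi u-c\Var_\pi x\big)+t(1-t)\,\E_\pi\big[\norm{u-u'}^2-c\norm{x-x'}^2\big]\le t\,\E_\pi s .
\]
Add the points $x'$ of a countable dense set one at a time, and put $h(x')=u'$. By \eqref{eq:ext}, $h$ is $\sqrt c$-Lipschitz and satisfies \eqref{eq:h} on this set. Extend it by continuity.

\textbf{The function $\psi$.}
Put $\lambda=(1-c)/4$ and $\theta=1-2\lambda$. Let $G$ be the function whose epigraph is the closed convex hull of $\{(p(z),t):z\in W,\ t\ge a(z)\}$. It is proper, closed and convex, and $G(p(z))\le a(z)$ on $W$. The function $\Phi=(G+\lambda\norm\cdot^2)/\theta$ is $(2\lambda/\theta)$-strongly convex.

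The right side of \eqref{eq:container} equals $\theta\inner{\bar p}{\bar v}-\lambda\norm{\bar p}^2-\lambda\norm{\bar v}^2-\gamma$. Take the second jet in \eqref{eq:container} to be deterministic and pass to the closure. This gives, for all $z\in W$ and $p'\in\R^d$,
\begin{equation}\label{eq:phi1}
\theta\Phi(p')\ge\theta\inner{p'}{v(z)}-b(z)-\lambda\norm{v(z)}^2-\gamma .
\end{equation}

Define $\psi$ through the Moreau envelope of $\Phi$:
\[
\psi(x')=\tfrac12\min_{p'}\Big\{\Phi(p')+\tfrac12\norm{p'-2x'}^2\Big\}-\tfrac12\norm{x'}^2 .
\]
Let $p'$ be the minimizer and $v'=2x'-p'$. Then $v'\in\partial\Phi(p')$ and $u':=\nabla\psi(x')=x'-p'$. Thus $p'=x'-u'$ and $v'=x'+u'$. Monotonicity of $\partial\Phi$ now says exactly that $\nabla\psi$ is $1$-Lipschitz.

Fix $z=(x,u,w)\in W$ and write $p=p(z)$, $v=v(z)$. Strong convexity gives
\begin{equation}\label{eq:phi2}
a(z)+\lambda\norm p^2\ge\theta\Phi(p)\ge\theta\Phi(p')+\theta\inner{v'}{p-p'}+\lambda\norm{p-p'}^2 .
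\end{equation}
Since $a(z)+b(z)=\inner pv$, we have
\[
a(z)+b(z)+\lambda\norm p^2+\lambda\norm v^2=\theta\inner pv+(1-c)\norm x^2.
\]
Combining this with \eqref{eq:phi1} and \eqref{eq:phi2} yields
\begin{align*}
(1-c)\norm x^2+\gamma&\ge-\theta\inner{p-p'}{v-v'}+\lambda\norm{p-p'}^2\\
&=\norm{u-u'}^2-c\norm{x-x'}^2-\lambda\norm{v-v'}^2 .
\end{align*}
The equality uses $\theta+2\lambda=1$ and $\theta-2\lambda=c$. This is \eqref{eq:psi}. \hfill$\blacksquare$

\section{Missing Proofs for Section~\ref{sec:main} (General Analysis and Main Theoretical Results)}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $\Delta=\xs-\hat x$ and $R=\norm\Delta$. We may assume $R>0$. Let $E_i=(1-c_i+\gamma)\eps_i^2$ and
\[
U_i=\eps_i\nabla\varphi_i\Big(\frac{\xs-y_i}{\eps_i}\Big)-\eps_ih_i\Big(\frac{\hat x-y_i}{\eps_i}\Big),
\]
with $\nabla\psi_i$ in place of $h_i$ in part (ii). The equations defining $\xs$ and $\hat x$ give $\nabla\Fh(\xs)-\nabla\Fh(\hat x)=-\sum_i\omega_iU_i$. As $\Fh$ is $M$-strongly convex,
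\begin{equation}\label{eq:sigma}
R\le\sum_{i\le k}\rho_i\sigma_i,\qquad\text{where }\sigma_i=-\inner{U_i}{\Delta}/R .
\end{equation}
The point $(\xs-y_i)/\eps_i$ lies in $\Ball$, so the jet of $\varphi_i$ at this point belongs to the container of node $i$.

(i) By \eqref{eq:h}, $\sigma_i^2\le\norm{U_i}^2\le c_iR^2+E_i$. With \eqref{eq:sigma}, this gives $R\le R_\gamma(\mathbf c)$.

(ii) Let $\lambda_i=(1-c_i)/4$ and $t=\max_i(1-\lambda_i)^{-1/2}=2/\sqrt{3+\min_ic_i}$. By \eqref{eq:psi},
\[
\norm{U_i}^2-\lambda_i\norm{\Delta+U_i}^2\le c_iR^2+E_i.
\]
The component of $U_i$ orthogonal to $\Delta$ contributes a nonnegative amount to the left side. Hence $\sigma_i^2-\lambda_i(\sigma_i-R)^2\le c_iR^2+E_i$. If $\sigma_i\ge R$, then $(\sigma_i-R)^2\le\sigma_i^2-c_iR^2$, and so $\sigma_i^2\le c_iR^2+t^2E_i$. In all cases
\[
\sigma_i/R\le\max\Big\{1,\ \sqrt{c_i+t^2E_i/R^2}\Big\}.
\]
Write $R_\gamma=R_\gamma(\mathbf c)$ and suppose $R>tR_\gamma$. Both entries of the maximum are then smaller than $(c_i+E_i/R_\gamma^2)^{1/2}$; for the first entry this uses $R_\gamma\le\eps_i$ and $\gamma>0$. By \eqref{eq:root} we get $\sum_i\rho_i\sigma_i/R<1$, which contradicts \eqref{eq:sigma}. \hfill$\blacksquare$

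\subsection{Technical lemmas for the lower bounds}

Let $e_1,\dots,e_K$ be orthonormal vectors. Let $\xi_1,\dots,\xi_N$ be unit vectors orthogonal to them, with pairwise inner products at most $c\in[0,1)$. Let $e_0$ be a vector of any length, possibly zero, orthogonal to all of these. Put $P=\{-te_0:t\ge0\}$. A \emph{table} is a map $s:[N]\to[K]$.

We first record when one triple is compatible with zero data on $P$. If
\begin{equation}\label{eq:ray}
u\perp e_0,\qquad\inner x{e_0}\ge0,\qquad\norm u\le\norm x,\qquad\phi=\tfrac12\inner ux,
\end{equation}
then \eqref{eq:wells} holds between $(x,u,\phi)$ and every triple $(x',0,0)$ with $x'\in P$. Its left side is zero, and $\norm{x-x'}\ge\norm x\ge\norm u$.

\begin{lemma}[Tables]\label{lem:table}
Let $r,R,\sigma\ge0$ satisfy $\sigma^2\le(1-c)r^2+R^2$. For every table $s$ there is $\varphi_s\in\F$ that vanishes on $P$ together with its gradient, and satisfies
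\[
\nabla\varphi_s\big(e_0+r\xi_\nu+Re_{s(\nu)}\big)=-\sigma e_{s(\nu)}\qquad\text{for all }\nu\in[N].
\]
\end{lemma}
\begin{proof}
Prescribe the value $-\sigma R/2$ at each of these points. Then \eqref{eq:ray} holds. For two of the points, with labels $\ell$ and $\ell'$, the left side of \eqref{eq:wells} is $\frac12\sigma R\,|\inner{e_\ell+e_{\ell'}}{e_\ell-e_{\ell'}}|=0$. If $\ell=\ell'$, the gradients coincide. Otherwise their squared distance is $2\sigma^2$, while the squared distance of the points is at least $2(1-c)r^2+2R^2$. So \eqref{eq:wells} holds for all pairs. \qed
\end{proof}

Mutual information $I$ is measured in nats. If $s$ is a uniformly random table and $Y$ is a $B$-bit function of $s$, then independence of the entries gives
\begin{equation}\label{eq:index}
\sum_{\nu\in[N]}I(s(\nu);Y)\le I(s;Y)\le B .
\end{equation}

\begin{lemma}[Guessing a label]\label{lem:guess}
Let $\ell$ be uniform on $[K]$, and let $\hat x$ and $\xc$ be functions of a finitely valued random variable $V$. Then for $R\ge0$,
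\[
\E\norm{\hat x-\xc-Re_\ell}\ge R\Big(1-\frac1K-\sqrt{I(\ell;V)}\Big).
\]
\end{lemma}
\begin{proof}
Projecting $\hat x-\xc$ onto the simplex with vertices $Re_1,\dots,Re_K$ does not increase the error, and it makes the error at most $\sqrt2R$. The mean distance to the vertices is convex and invariant under permutations, so it is smallest at the centroid. Hence, if $\ell$ were independent of $V$, the expected error would be at least $R\sqrt{1-1/K}\ge R(1-1/K)$. By Pinsker's inequality, the law of $(\ell,V)$ is within $\sqrt{I(\ell;V)/2}$ of the product law in total variation. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $R=\min\{R_0(\mathbf c),\eps_{\min}\}$ and $r_i=\sqrt{\eps_i^2-R^2}$. Since $R\le R_0(\mathbf c)$, there are numbers $\sigma_i\ge0$ with
\[
\sum_{i\le k}\rho_i\sigma_i=R,\qquad\sigma_i^2\le(1-c_i)\eps_i^2+c_iR^2=(1-c_i)r_i^2+R^2 .
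\]
Take $e_0=0$. For each $i\le k$, take a code $(\xi_{i\nu})$ of size $N_i=A(d-K,c_i)$ orthogonal to $e_1,\dots,e_K$. Let $\varphi_{i,s}$ be the functions of Lemma~\ref{lem:table} for the parameters $r_i,R,\sigma_i$.

\emph{Step 1: a random instance.}
Fix an integer $T\ge1$ and draw independently:
\begin{itemize}
\item a center $\xc=\sum_{i,\nu}t_{i\nu}r_i\xi_{i\nu}$, with independent $t_{i\nu}$ uniform on $[T]$;
\item uniform indices $\nu_i\in[N_i]$;
\item a uniform label $\ell\in[K]$.
\end{itemize}
Given these, draw independent uniform tables $s_i$ subject to $s_i(\nu_i)=\ell$. For $i\le k$ put
\[
y_i=\xc-r_i\xi_{i\nu_i},\qquad f_i(x)=\tfrac{\eta_i}2\norm{x-y_i}^2+\omega_i\varphi_{i,s_i}(x-y_i).
\]
Give each survivor the loss $\frac{\mu_j}2\norm{x-\xc}^2$, and add to the last one the linear term $-\inner{\sum_{i\le k}\eta_i(\xc-y_i)}{x}$. Then
\[
\nabla F(\xc+Re_\ell)=\Big(MR-\sum_{i\le k}\omega_i\sigma_i\Big)e_\ell=0 .
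\]
So $\xs=\xc+Re_\ell$ and $\norm{y_i-\xs}=\eps_i$. Assumptions~\ref{as:fun} and~\ref{as:anchor} hold.

\emph{Step 2: what the survivors know.}
We bound the average error for each fixed value of the seed. Let $Y_i$ be the codicil of node $i$, and let $\boldsymbol\nu=(\nu_1,\dots,\nu_k)$. Since $\nabla f_i(y_i)=0$, the output is a function of $V=(\xc,\boldsymbol\nu,Y_1,\dots,Y_k)$. The label is independent of $(\xc,\boldsymbol\nu)$, and the codicils are independent given $(\xc,\boldsymbol\nu,\ell)$. Therefore
\[
I(\ell;V)\le\sum_{i\le k}I(\ell;Y_i\mid\xc,\boldsymbol\nu).
\]

For a fixed anchor $y$ and a uniform table $s$, let $J_i(y,\nu)\in[0,\ln K]$ be the mutual information between $s(\nu)$ and the codicil that node $i$ writes for the corresponding loss. By \eqref{eq:index}, $\sum_\nu J_i(y,\nu)\le B_i$ for every $y$. Given $(\xc,\boldsymbol\nu)$, the table $s_i$ is uniform and $\ell=s_i(\nu_i)$. Moreover, the law of $\xc-r_i\xi_{i\nu}$ is within $1/T$ of the law of $\xc$ in total variation. Hence
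\[
I(\ell;Y_i\mid\xc,\boldsymbol\nu)=\frac1{N_i}\sum_\nu\E J_i(\xc-r_i\xi_{i\nu},\nu)\le\frac{B_i}{N_i}+\frac{\ln K}T .
\]
Apply Lemma~\ref{lem:guess}, average over the seed, and let $T\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:short}}\label{app:short}

Let $t=\sqrt{\ln(kdB)/d}\ge d^{-1/2}$. We may assume $t<1/4$, so that $d>16$. Take $K=\lfloor d/2\rfloor-1$ and $c=2t$. Then $1/K\le3/d\le t$.

On the unit sphere of $\R^m$, the cap $\{\xi:\inner\xi e\ge c\}$ around a unit vector $e$ has normalized measure at most $e^{-mc^2/2}$ \cite[Lemma 2.2]{ball}. The caps around the points of a maximal code cover the sphere. So
\begin{equation}\label{eq:cap}
A(m,c)\ge e^{mc^2/2}\ge kdB\qquad\text{for }m\ge d/2 .
\end{equation}
Use Theorem~\ref{thm:lower} with all $c_i=c$. Its last factor is at least $1-2t$. Also
\[
R_0(\mathbf c)\ge\sqrt{1-c}\,\sum_i\rho_i\eps_i\ge(1-2t)\sum_i\rho_i\eps_i.
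\]
The bias is therefore at least $(1-2t)^2\beta_0\ge(1-4t)\beta_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:history}}\label{app:history}

Write $\eta=(L+\mu)/2$ and $\omega=(L-\mu)/2$, so that $M=n\eta-(n-k)\omega$ and $\rho=k\omega/M$. All instances have the form
\[
f_j(x)=\tfrac\eta2\norm{x-e_0}^2+\omega\varphi_j(x),
\]
where $\varphi_j\in\F$ vanishes on $P$ together with its gradient. Start all nodes at $(1-(1-\alpha\eta)^{-T})e_0$. By induction, for $t\le T$ every node has
\[
x_j^t=\big(1-(1-\alpha\eta)^{t-T}\big)e_0\in P,\qquad g_j^t=\eta(x_j^t-e_0).
\]
So $x_j^T=0$, and the history does not depend on the functions $\varphi_j$.

(a) Let $R=\rho\eps$ and $\norm{e_0}^2=\eps^2-R^2$. Give the survivors $\varphi_j(x)=-\frac12\inner x{e_1}^2$. For each choice of sign, \eqref{eq:ray} and \eqref{eq:wells} provide a function with gradient $\mp\eps e_1$ at $e_0\pm Re_1$ and zero data on $P$. Give this function to all departing nodes. Then
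\[
\nabla F(e_0\pm Re_1)=\pm(MR-k\omega\eps)e_1=0.
\]
The two instances have the same history and the same survivors. Their minimizers have norm $\eps$ and are $2R$ apart, so the expected error is at least $R$ on one of them.

(b) Let $t=\sqrt{\ln(dB)/d}$. As before we may assume $t<1/4$, and we take $K=\lfloor d/2\rfloor-1$ and $c=2t$. By \eqref{eq:cap} with $k=1$, there is a code of size $N\ge dB$ in the remaining $d-K-1\ge d/2$ dimensions. Put
\begin{gather*}
\chi=\frac{(n-k)\omega}{n\eta}=\Big(1-\frac kn\Big)\frac{\kappa-1}{\kappa+1},\qquad\sigma=\sqrt{1-c}\,\chi\eps,\qquad R=\rho\sigma,\\
r=\chi\sqrt{\eps^2-R^2},\qquad\norm{e_0}^2=(1-\chi^2)(\eps^2-R^2).
\end{gather*}
The points $x_{\nu\ell}=e_0+r\xi_\nu+Re_\ell$ have norm $\eps$, and $\sigma^2\le(1-c)r^2+R^2$. Give all departing nodes the function $\varphi_s$ of Lemma~\ref{lem:table}.

For each $\nu$, we construct a function $\varphi^\nu$ with zero data on $P$ and
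\[
\nabla\varphi^\nu(x_{\nu\ell})=-\frac r\chi\,\xi_\nu-Re_\ell\qquad\text{for all }\ell\in[K].
\]
Prescribe the value $-\frac12(r^2/\chi+R^2)$ at these $K$ points. The gradients have norm $\eps$, so \eqref{eq:ray} holds. For any two of the points, both sides of \eqref{eq:wells} vanish. Hence $\varphi^\nu$ exists, and we give it to all survivors. With $\ell=s(\nu)$,
\[
\nabla F(x_{\nu\ell})=r\Big(n\eta-\frac{(n-k)\omega}\chi\Big)\xi_\nu+(MR-k\omega\sigma)e_\ell=0 .
\]

Draw $s$ and $\nu$ uniformly and independently, and fix any random seed. The history is constant, so the message $Y$ depends only on $s$. The estimate depends only on $(\nu,Y)$. By \eqref{eq:index}, $I(s(\nu);\nu,Y)\le B/N\le1/d$. Lemma~\ref{lem:guess}, with $\xc=e_0+r\xi_\nu$, shows that the average error is at least $R(1-2t)\ge\chi\rho\eps(1-4t)$. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:entropy}}\label{app:main}

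The two bounds involve slightly different dimensions and angles. A standard covering argument compares them.

\begin{lemma}[Stability of code sizes]\label{lem:stable}
Let $0\le c'\le c<1$, and let $K\ge0$ be an integer with $d-K\ge10$. Then
\[
A(d,c)\le Cd^{5/2}\Big(\frac{25d}{1-c}\Big)^{\frac{K+1}2}\Big(\frac{1-c'}{1-c}\Big)^{\frac d2}A(d-K,c').
\]
\end{lemma}
\begin{proof}
Let $\tau^2=(1-c)/d$. Partition the unit ball of $\R^{K+1}$ into at most $(5/\tau)^{K+1}$ sets of diameter at most $\tau$. Group the points of a code by the set that contains their last $K+1$ coordinates. Project one group onto the first $m=d-K-1$ coordinates. The images lie in the unit ball, and their squared distances are at least
\[
2(1-c)-\tau^2=2s^2(1-c'),\qquad\text{where }s^2=\frac{1-c}{1-c'}\Big(1-\frac1{2d}\Big)<1 .
\]
By a theorem of Rogers \cite{rogers}, for $m\ge9$ and $s<1$ the unit ball of $\R^m$ is covered by at most $Cm^{5/2}s^{-m}$ balls of radius $s$. Here $s^{-m}\le2\big(\frac{1-c'}{1-c}\big)^{d/2}$.

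Rescale one of these balls to the unit ball and apply $x\mapsto(x,\sqrt{1-\norm x^2})$, which does not decrease distances. The points in that ball become unit vectors in $\R^{d-K}$ with inner products at most $c'$. So there are at most $A(d-K,c')$ of them. \qed
\end{proof}

In particular, for fixed $c\in(0,1)$ and $K=\lceil\sqrt d\rceil$,
\begin{align}
A(d,c_+)&\le O(d^3)\,A(d,c)&&\text{if }0\le c_+-c=O(1/d),\label{eq:plus}\\
A(d-K,c_-)&\ge e^{-O(\sqrt d\log d)}A(d,c)&&\text{if }0\le c-c_-=O(1/K).\label{eq:minus}
\end{align}

\textbf{Proof of Theorem~\ref{thm:main}.}
Let $c=c(\beta)$ and let $d$ be large. For the upper bound, take
\[
\gamma=\frac1d,\qquad c_+=c+\gamma\max_{i\le k}\frac{\eps_i^2}{\eps_i^2-\beta^2}.
\]
Then $(1-c_++\gamma)\eps_i^2+c_+\beta^2\le(1-c)\eps_i^2+c\beta^2$ for all $i$. By \eqref{eq:cbeta}, $R_\gamma(c_+,\dots,c_+)\le\beta$. Theorem~\ref{thm:upper}(i) and \eqref{eq:plus} give
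\[
B_d(\beta)\le Cd^5A(d,c_+)\le O(d^8)\,A(d,c).
\]

For the lower bound, take $K=\lceil\sqrt d\rceil$, $\beta'=\beta/(1-3/K)<\beta_0$ and $c_-=c(\beta')$. After division by $\beta$, the right side of \eqref{eq:cbeta} has negative partial derivatives in both $\beta$ and $c$. The implicit function theorem gives $0\le c-c_-=O(1/K)$. We have $R_0(c_-,\dots,c_-)=\beta'<\eps_{\min}$.

If all $B_i\le A(d-K,c_-)/(kK^2)$, Theorem~\ref{thm:lower} shows that the bias is at least $\beta'(1-2/K)>\beta$. Hence $B_d(\beta)>A(d-K,c_-)/(kK^2)$, and \eqref{eq:minus} completes the proof. \hfill$\blacksquare$

\textbf{Proof of Corollary~\ref{cor:entropy}.}
Let $c=1-\delta^2$ and let $d$ be large. Run Algorithm~\ref{alg:codicil} with $\gamma=1/d$ and cosine $c_+=c+1/d$. By \eqref{eq:h} with $x'=x$, the decoded map $h$ is within $\delta$ of $\nabla\varphi$ on $\Ball$. There is one such map for each message. Lemma~\ref{lem:container} and \eqref{eq:plus} therefore give $\ln\mathcal N_d(\delta)\le O(d^8)A(d,c)$.

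For the converse, take $K=\lceil\sqrt d\rceil$, $\sigma^2=\delta^2/(1-2/K)$ and $c_-=1-\sigma^2$. Apply Lemma~\ref{lem:table} with $e_0=0$, $r=1$, $R=0$ and a code of size $N=A(d-K,c_-)$. The points $-\sigma e_1,\dots,-\sigma e_K$ have circumradius $\sigma\sqrt{1-1/K}>\delta$. So at each $\xi_\nu$, a given map is farther than $\delta$ from at least one of them. That map approximates $\nabla\varphi_s$ for at most $(K-1)^N$ of the $K^N$ tables. Hence $\ln\mathcal N_d(\delta)\ge N/K$, and \eqref{eq:minus} completes the proof. \hfill$\blacksquare$

\end{document}
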